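# A short proof of a corrected attractivity theorem for set-based MPC with maximal domain of attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of convergence for the set-based model predictive controller of Anderson, D'Jorge, González, Ferramosca and Actis. Their theorem is false as printed, so it is proved in corrected form. For polytopic constraints, and under their contractivity assumption, the setpoint attracts the whole maximal controllable set if and only if every other equilibrium can reach a better one within the horizon. The proof rests on one elementary property of polytopes and uses no earlier stability result. For general compact convex constraints, the same equivalence is proved under two further conditions implicit in the original argument. A counterexample shows that convexity alone does not suffice.

## 1. Introduction

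Model Predictive Control (MPC) usually obtains stability from a terminal constraint [9], at the price of a domain of attraction that shrinks with the horizon. The MPC for Tracking (MPCT) [7, 8, 5] enlarges this domain by letting the optimizer choose the terminal equilibrium. Another strategy [6] moves the terminal state through a sequence of nested sets.

The controller of [1] combines both ideas. On the set $S_N$ of states that can reach an equilibrium in $N$ steps, it is the MPCT. The rest of the maximal controllable set $S_\infty$ is split into layers, and from each layer the controller aims at the next one. The main result [1, Theorem 3.8] asserts that, if $S_N$ is contractive, the closed loop converges to the setpoint from all of $S_\infty$.

The proof in [1], the only one known to us, uses four lemmas. Two propagate contractivity from $S_N$ to all larger controllable sets, and two show that each layer is left in finite time. Convergence inside $S_N$ is then imported from the Lyapunov theory of the MPCT, which has its own auxiliary results (see [8]).

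The printed statement cannot be proved, for two independent reasons. First, the MPCT theorem has hypotheses that [1] omits, and without them the state can be trapped at a wrong equilibrium (Section 4.1). Second, the proof of [1, Lemma 2.5] assumes that an input that works at one state keeps all nearby states in $S_\infty$. This may fail, and with non-polytopic constraints the closed loop may then stay in one layer forever (Section 4.3).

In this work we prove the theorem for polytopes, adding only a condition that is also necessary (Theorem 3.6). The method is to prolong each prediction until it reaches an equilibrium, take a limit of optimal predictions, and compare them with translates of themselves. This handles both modes of the controller, with no propagation of contractivity and no appeal to the MPCT theorem. The case of compact convex constraints follows in a few lines once the implicit hypotheses of [1] are stated (Theorem 3.8).

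Several ingredients are known. The shift inequality is classical [9]. The idea that optimality forces entry into a target reachable at no extra cost comes from [2, 1]. Trading a first-order gain in the offset cost against a second-order loss is the basic MPCT argument [7, 8], and reachability between equilibria plays a related role in [3]. Lemma 3.5 expresses the standard fact that polytopes are locally conical, which underlies [4].

Section 2 recalls the controller and Section 3 contains the proof. The examples of Section 4 only concern the hypotheses, and the proof does not depend on them.

### 1.1. Notation

We write $I_i:=\{0,\dots,i\}$, $r_+:=\max\{r,0\}$ and $\|x\|_P^2:=x'Px$. The interior of $\Omega$ relative to a set $\mathcal Y\supseteq\Omega$ is $\operatorname{int}_{\mathcal Y}\Omega$. A *polytope* is a bounded set defined by finitely many non-strict linear inequalities. Its interior may be empty.

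## 2. Problem statement and preliminaries

The plant is
$$x(i+1)=Ax(i)+Bu(i),\qquad x(i)\in\mathcal X\subset\mathbb R^n,\quad u(i)\in\mathcal U\subset\mathbb R^m, \tag{2.1}$$
with $\mathcal X$ and $\mathcal U$ compact and convex. A trajectory satisfying (2.1) is *admissible*, and its *length* is its number of steps.

A state $x\in\mathcal X$ is an *equilibrium* if $x=Ax+Bu$ for some $u\in\mathcal U$. We fix a compact convex set $\mathcal X_s$ of equilibria, a setpoint $x^*\in\mathcal X_s$ and a horizon $N\ge1$. In [1], $\mathcal X_s$ is the set of all equilibria, which is a polytope if $\mathcal X$ and $\mathcal U$ are.

**Definition 2.1 (Controllable sets and layers).** $S_j$ is the set of initial states of admissible trajectories of length $j$ that end in $\mathcal X_s$, and $S_\infty:=\bigcup_jS_j$. The *layer index* of $x\in S_\infty$ is the least $k\ge0$ with $x\in S_{(k+1)N}$.

**Definition 2.2 (Input set).** For $\Omega\subseteq\mathcal X$, let
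$$\Psi(\Omega):=\{u\in\mathcal U: Ax+Bu\in\Omega\text{ for some }x\in\Omega\}.$$

The sets $S_j$ increase with $j$, because a trajectory can rest at an equilibrium. Both $S_j$ and $\Psi(S_j)$ are projections of compact convex sets, and they are polytopes if $\mathcal X$, $\mathcal U$ and $\mathcal X_s$ are.

### 2.1. The set-based MPC

Let $Q,R,T$ be positive definite and put $V_O(y):=\|y-x^*\|_T^2$. At a state $x$ of layer index $k$, the controller of [1] minimizes
$$\sum_{j=0}^{N-1}\Big(\|x_j-x_j^a\|_Q^2+\|u_j-u_j^a\|_R^2\Big)+V_O(x_s) \tag{2.2}$$
over admissible trajectories of length $N$ from $x_0=x$ and auxiliary variables, subject to
$$x_s\in\mathcal X_s,\qquad x_N\in\Omega,\qquad (x_j^a,u_j^a)\in\Omega\times\Psi(\Omega),\quad j\in I_{N-1}. \tag{2.3}$$
The target is $\Omega=S_{kN}$ if $k\ge1$, and $\Omega=\{x_s\}$ if $k=0$.

The optimal value is denoted by $V(x)$. The closed loop applies the input $u_0$ of a minimizer, and any choice among minimizers is allowed.

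## 3. The proposed proof

### 3.1. Asymptotic stability: preliminaries

The first assumption is [1, Assumption 3.4].

**Assumption 3.1 (Contractivity).** For every $x\in S_N$ there is $u\in\mathcal U$ with $Ax+Bu\in\operatorname{int}_{S_\infty}S_N$.

**Assumption 3.2 (No trapped equilibrium).** From every $x\in\mathcal X_s\setminus\{x^*\}$, some admissible trajectory of length $N$ ends at a point $y\in\mathcal X_s$ with $V_O(y)<V_O(x)$.

**Remark 3.3.** Assumption 3.2 follows from the usual MPCT hypotheses [5, 8]: the matrix $[A^{N-1}B,\dots,B]$ has rank $n$, and each $x\in\mathcal X_s$ has an equilibrium input $u$ with $(x,u)\in\operatorname{int}(\mathcal X\times\mathcal U)$. Indeed, small perturbations of $u$ then join any two states near $x$ admissibly in $N$ steps, so one can move slightly towards $x^*$. These hypotheses also give $\mathcal X_s\subseteq\operatorname{int}S_N$.

For $k\ge1$, the constraint $x_N\in S_{kN}$ says that the prediction can be continued to $\mathcal X_s$ in $kN$ more steps. We make this continuation part of the decision variable.

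**Definition 3.4 (Plan).** A *plan* of index $k$ is an admissible trajectory of length $(k+1)N$ ending in $\mathcal X_s$, together with auxiliary variables satisfying (2.3). For $k\ge1$ we fix $x_s=x^*$, which is optimal. The set of these plans, with free initial state, is $\mathcal P_k$. The cost (2.2) of a plan $p$ is $J(p)$.

Thus, at a state $x$ of layer index $k$, the controller minimizes the convex quadratic $J$ over the plans in $\mathcal P_k$ that start at $x$. For $k=0$, (2.3) reads $x_j^a=x_N=x_s=Ax_s+Bu_j^a$ with $x_s\in\mathcal X_s$ and $u_j^a\in\mathcal U$. Hence every $\mathcal P_k$ is compact and convex, and it is a polytope if $\mathcal X$, $\mathcal U$ and $\mathcal X_s$ are.

We call stage $j$ *free* if $x_j,x_{j+1}\in\Omega$. Then $u_j\in\Psi(\Omega)$, so the choice $(x_j^a,u_j^a)=(x_j,u_j)$ gives that stage zero cost.

**Lemma 3.5 (Translation).** *Let $\mathcal P$ be a polytope, let $p_i\to\bar p$ in $\mathcal P$, and let $q\in\mathcal P$ and $0\le t<1$. Then, for all large $i$,*
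$$q_i:=p_i+t(q-\bar p)\in\mathcal P. \tag{3.1}$$

*Proof.* Let $a'p\le b$ be one of the inequalities defining $\mathcal P$. If $a'\bar p=b$, then $a'q_i\le a'p_i\le b$. Otherwise the inequality is strict at $\lim q_i=(1-t)\bar p+tq$. ∎

If the plans $q$ and $\bar p$ start at the same state, then so do $q_i$ and $p_i$. For optimal $p_i$ this gives $J(p_i)\le J(q_i)$. Letting $i\to\infty$ and then $t\to1$ yields $J(\bar p)\le J(q)$, so limits of optimal plans are optimal. Since $\mathcal P_0$ is compact, for polytopic data
$$V\text{ is continuous on }S_N. \tag{3.2}$$

### 3.2. Asymptotic stability: main theorem

**Theorem 3.6 (Attractivity for polytopic constraints).** *Let $\mathcal X$, $\mathcal U$ and $\mathcal X_s$ be polytopes, and let Assumption 3.1 hold. Then every closed-loop trajectory starting in $S_\infty$ is defined for all times and eventually stays in $S_N$. All these trajectories converge to $x^*$ if and only if Assumption 3.2 holds.*

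*Proof.* **Step 1: a limit plan.** Every state of a plan of index $k$ lies in $S_{(k+1)N}$. So the problem remains feasible and the layer index never increases. Discarding finitely many steps, we may assume that the index has a constant value $k$.

Let $p_i\in\mathcal P_k$ be the optimal plan used at time $i$, and let $\ell_i$ be the cost of its stage $0$. Delete that stage and append one step at rest at the final equilibrium. The stage that enters the horizon is free, so
$$V(x(i+1))\le V(x(i))-\ell_i. \tag{3.3}$$
Hence $\ell_i\to0$. Let $\bar x$ be any cluster point of $x(i)$, and pass to a subsequence along which $p_i$ tends to a plan $\bar p$ starting at $\bar x$. Stage $0$ of $\bar p$ has zero cost.

**Step 2: the index is $k=0$.** Suppose $k\ge1$. Then $\bar x=\bar x_0^a\in S_{kN}$. Steer $\bar x$ to $S_N$ in $(k-1)N$ steps. By Assumption 3.1, one more step leads to a point $y\in\operatorname{int}_{S_\infty}S_N$, at time $M:=(k-1)N+1$. Then go to $\mathcal X_s$ in $N$ steps and rest there. This trajectory stays in $S_{kN}$, so all its stages are free, and it gives a plan $q\in\mathcal P_k$ of zero cost.

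Fix $t<1$ close to $1$, take $i$ large, and consider the plan $q_i$ of (3.1), which starts at $x(i)$. It has two properties.

- Its stage $0$ costs $\ell_i$. Indeed, $(x_0-x_0^a,\,u_0-u_0^a)$ is linear in the plan and vanishes at both $q$ and $\bar p$.
- Its state at time $1$ lies in $S_{kN}$. Indeed, its state at time $M$ lies in $S_\infty$ and is as close to $y$ as we wish. That state therefore lies in $S_N$, and $M-1+N=kN$.

So from $x(i)$ one can enter $S_{kN}$ in one step at cost $\ell_i$, and continue with free stages. Thus $V(x(i))\le\ell_i$, and (3.3) gives $V(x(i+1))=0$. This means $x(i+1)\in S_{kN}$, contradicting the constancy of the index.

**Step 3: $\bar x=x^*$ under Assumption 3.2.** Since $k=0$, we have $\bar x=\bar x_0^a=\bar x_s\in\mathcal X_s$. By (3.2),
$$V(\bar x)=J(\bar p)\ge V_O(\bar x).$$
Suppose $\bar x\ne x^*$. Assumption 3.2 gives a plan $q$ from $\bar x$ to an equilibrium $y$ with $V_O(y)<V_O(\bar x)$. Let $\hat p$ be a plan resting at $\bar x$ with zero stage costs. For small $t>0$,
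$$V(\bar x)\le J\big((1-t)\hat p+tq\big)\le t^2J(q)+(1-t)V_O(\bar x)+tV_O(y)<V_O(\bar x),$$
a contradiction. So $x^*$ is the only cluster point of the bounded sequence $x(i)$, and $x(i)\to x^*$.

**Necessity.** Suppose Assumption 3.2 fails at $x$. Then every plan from $x$ has offset cost at least $V_O(x)$, which is the total cost of resting. Every optimal plan therefore has zero stage costs, so $x_0=\dots=x_N$. The closed loop never leaves $x$. ∎

**Corollary 3.7 (Asymptotic stability).** *For polytopic data satisfying Assumptions 3.1 and 3.2, $x^*$ is Lyapunov stable relative to $S_N$. If moreover $x^*\in\operatorname{int}_{S_\infty}S_N$, it is asymptotically stable relative to $S_\infty$, with domain of attraction $S_\infty$.*

*Proof.* For $x\in S_N$ and the optimal $x_s$,
$$V(x)\ge\|x-x_s\|_Q^2+\|x_s-x^*\|_T^2\ge c\|x-x^*\|^2$$
with a constant $c>0$. The set $S_N$ is invariant, and on it $V$ does not increase along the closed loop, by (3.3). Also $V(x)\to V(x^*)=0$ as $x\to x^*$ in $S_N$, by (3.2). This proves stability, and Theorem 3.6 gives attractivity. ∎

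Stability relative to $S_N$ is what the proof of [1, Corollary 3.9] addresses. The condition $x^*\in\operatorname{int}_{S_\infty}S_N$ holds in the setting of Remark 3.3. It also holds under the criterion $S_{N-1}\subseteq\operatorname{int}_{S_\infty}S_N$ used in [1] to check contractivity.

We turn to general convex sets. Condition (a) below follows from the usual MPCT hypotheses, by Remark 3.3. Condition (b) is the property taken for granted in [1, Lemmas 2.5 and 2.6].

**Theorem 3.8 (Attractivity for convex constraints).** *Theorem 3.6 and Corollary 3.7 remain true for compact convex $\mathcal X$, $\mathcal U$, $\mathcal X_s$ that satisfy:*

*(a) $\mathcal X_s\subseteq\operatorname{int}S_N$;*

*(b) if $j\ge N$ and some input in $\mathcal U$ sends $x\in S_j$ into $\operatorname{int}_{S_\infty}S_j$, then one such input $u$ satisfies $A\tilde x+Bu\in S_\infty$ for all $\tilde x\in S_\infty$ near $x$.*

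*Proof.* Polytopes were used for two purposes. The first is (3.2), which was needed only at points of $\mathcal X_s$. There it follows from (a), since $V$ is finite and convex on $S_N$.

The second is to enter $S_{kN}$ from $x(i)$ at cost at most $\ell_i$. Under (b), the argument of [1] provides this. Suppose every state of $S_j$ has a successor in $\operatorname{int}_{S_\infty}S_j$, as is the case for $j=N$. By (b) and continuity, each $x\in S_j$ has an input $u\in\Psi(S_j)$ sending all nearby states of $S_\infty$ into $S_j$. Hence $S_j\subseteq\operatorname{int}_{S_\infty}S_{j+1}$, and the supposition passes to $j+1$. Now take $j=kN$ and $x=\bar x$. For large $i$, apply this $u$ at $x(i)$, with $u_0^a=u$ and with the $x_0^a$ of $p_i$. ∎

## 4. Illustrative examples

In this section $\mathcal X_s$ is the set of all equilibria, as in [1].

### 4.1. A trapped equilibrium

The following system appears in [8, Section 3]. Take $x^+=2x+u$ with $\mathcal X=\mathcal U=[-1,1]$. It is controllable and $\mathcal X_s=S_N=S_\infty=[-1,1]$, so all hypotheses of [1] hold. At $x=1$ the only admissible input is $u=-1$. Hence no controller reaches $x^*=0$, and [1, Theorem 3.8] fails as printed.

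### 4.2. The double integrator

The example of [1] is
$$x^+=\begin{bmatrix}1&1\\0&1\end{bmatrix}x+\begin{bmatrix}0&0.5\\1&0.5\end{bmatrix}u,\qquad \mathcal X=[-5,5]\times[-1,1],\quad \|u\|_\infty\le0.05.$$
Its equilibria are the points $(a,b)$ with $|a|\le5$ and $|b|\le0.025$. Some have active constraints, so Remark 3.3 does not apply.

However, the inputs $(b+\tilde a-a,\,-2b)$ and $(\tilde b-\tilde a+a,\,-2b)$ steer $(a,b)$ admissibly to any equilibrium $(\tilde a,\tilde b)$ with $|\tilde a-a|\le0.025$. So Assumption 3.2 holds for every setpoint and every $N\ge2$. Assumption 3.1 is checked numerically in [1] for $N=3$.

### 4.3. Convexity alone is not enough

In this example all hypotheses of [1] hold, Assumption 3.2 holds, and the MPCT converges on all of $S_N$. Nevertheless, one closed-loop trajectory never enters $S_N$.

**The system.** Write $y=(s,h)\in\mathbb R^2$, and let
$$K:=[-7,7]\times[0,1],\qquad G:=\{(y,y^+)\in K\times K:|s+s^+|\le2\}.$$
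Put $\varepsilon_0=1/10$ and $\varepsilon_{r+1}=\varepsilon_r^2/100$, and define
$$a_r=\big((-1)^r(7+\varepsilon_r),\varepsilon_r^2\big),\quad b_r=\big((-1)^r(7+2\varepsilon_r),4\varepsilon_r^2\big),\quad c_r=\big((-1)^r6,0\big).$$
The *generators* are the elements of $G$ and the pairs $(a_r,a_{r+1})$, $(a_r,b_{r+1})$, $(b_r,c_{r+1})$ for $r\ge0$. These pairs accumulate only in $G$, so the convex hull $\mathcal U$ of the generators is compact. All its elements satisfy $|s+s^+|\le2$.

The state is $(y,w)\in\mathbb R^4$, the input is $(v,v^+)\in\mathcal U$, and
$$y^+=v^+,\qquad w^+=y-v,\qquad \mathcal X=[-8,8]\times[0,1]\times\{(0,0)\}.$$
The matrix $B$ is invertible, and $\mathcal X$ and $\mathcal U$ contain the origin. An admissible step is simply a pair $(y,y^+)\in\mathcal U$, and that pair is its input. We therefore omit $w$. Take $N=3$, $Q=R=T=I$ and $x^*=0$.

For $j\le3$ we have $S_j=[-2j-1,2j+1]\times[0,1]$. Thus $S_3=K$, $\Psi(K)=G$ and $S_2\subseteq\operatorname{int}_{S_\infty}S_3$, which gives Assumption 3.1. Any two equilibria are joined in one step, which gives Assumption 3.2. On $S_3$ the controller is unchanged if $\mathcal U$ is replaced by the polytope $G$, so it converges there by Theorem 3.6.

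**The cost on $S_6\setminus S_3$.** Put $\delta_j=(|s_j|-7)_+$. Clipping $s$ and $s^+$ to $[-7,7]$ preserves $|s+s^+|\le2$. So the least cost of stage $j$ is $2\delta_j^2+\delta_{j+1}^2$, and the controller minimizes $\delta_1^2+\delta_2^2$ subject to $y_3\in K$. We claim that from $y_0=a_{r-1}$ it must choose $y_1=a_r$.

Let $\varepsilon=\varepsilon_{r+1}$, $\tau=\varepsilon_{r+2}/(1+\varepsilon_{r+2})$ and $\mu=(1+\tau)\varepsilon\le2\varepsilon$. The trajectory
$$a_{r-1},\qquad a_r,\qquad(1-\tau)a_{r+1}+\tau b_{r+1},\qquad(1-\tau)a_{r+2}+\tau c_{r+2} \tag{4.1}$$
is admissible, ends in $K$, and has $\delta_1^2+\delta_2^2=\varepsilon_r^2+\mu^2$. In particular $a_{r-1}\in S_6\setminus S_3$.

**The competitors.** Consider the affine functions
$$e_r(y)=(-1)^rs-7,\qquad \phi_r(y)=h-3\varepsilon_re_r(y)+2\varepsilon_r^2.$$
The function $\phi_r$ vanishes at $a_r$ and $b_r$. At every other first component of a generator,
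$$\phi_r\ge\varepsilon_r^2+3\varepsilon_r(-e_r)_+. \tag{4.2}$$
This is clear if $e_r\le0$. Otherwise $\phi_r=(e_r-\varepsilon_r)(e_r-2\varepsilon_r)$, with $e_r\le\varepsilon_r/4$ or $e_r\ge4\varepsilon_r$.

Consequently, a step from the segment $[a_r,b_r]$ mixes only generators that start at $a_r$ or $b_r$. Every feasible trajectory from $a_{r-1}$ therefore satisfies, for some $t\in[0,1]$,
$$y_1=(1-t)a_r+tb_r,\qquad y_2\in(1-t)[a_{r+1},b_{r+1}]+tc_{r+1}.$$
In particular $\delta_1=(1+t)\varepsilon_r$ and $\phi_{r+1}(y_2)=t(3\varepsilon+2\varepsilon^2)\le4\varepsilon t$.

Next, every $(y,y^+)\in\mathcal U$ satisfies
$$e_{r+1}(y)+(1-\tau)\varepsilon\,e_{r+2}(y^+)+\frac4\varepsilon\,\phi_{r+1}(y)\ge\mu. \tag{4.3}$$
It suffices to check the generators. Equality holds at $(a_{r+1},a_{r+2})$ and $(b_{r+1},c_{r+2})$, and the left side is larger at $(a_{r+1},b_{r+2})$. At all others, (4.2) and $e_{r+2}(y^+)\ge e_{r+1}(y)-2$ make the left side at least $2\varepsilon$.

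Apply (4.3) to $(y_2,y_3)$. Since $e_{r+2}(y_3)\le0$, we get $\delta_2\ge\mu-16t$, and hence $\delta_2^2\ge2\mu\delta_2-\mu^2\ge\mu^2-64\varepsilon t$. Also $\delta_1^2\ge\varepsilon_r^2+200\varepsilon t$. Therefore
$$\delta_1^2+\delta_2^2\ge\varepsilon_r^2+\mu^2+136\,\varepsilon t.$$
Comparison with (4.1) forces $t=0$, which proves the claim. The closed loop from $a_0$ is thus $a_0,a_1,a_2,\dots$, and it never enters $S_3$.

## 5. Conclusions

For polytopic constraints with a contractive $S_N$, the set-based MPC of [1] converges to the setpoint from all of $S_\infty$ exactly when no other equilibrium is trapped. One limit plan and one translation lemma give the whole proof, including the MPCT part. For general compact convex constraints this equivalence is false, but it holds under conditions (a) and (b) of Theorem 3.8.
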